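# Extrapolated Splitting Methods for Bilevel Monotone Inclusions: An Optimal Root-Exponential Rate for Puiseux Regularization Paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a strongly monotone Lipschitz variational inequality over the zeros of $D+E$ in a real Hilbert space, where $D$ is monotone and Lipschitz and $E$ is maximal monotone. Ofem et al. proved strong convergence, without a rate, for a Tseng method and a projection and contraction method. We combine the same two steps with extrapolation along the regularization path. The resulting methods converge strongly under the same assumptions and use no constant of the problem. If the path has a convergent Puiseux expansion, the distance to the solution after $k$ steps is $O(e^{-c\sqrt k})$. This covers every semialgebraic or subanalytic problem in finite dimensions, however degenerate, and two classes of analytic problems in infinite dimensions. In the subanalytic case the upper operator may be merely monotone, provided that the bilevel solution set is nonempty and bounded. We also prove that no deterministic method has a better dimension-free rate under the Puiseux condition, apart from the constants.

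**Keywords:** monotone inclusion problem; bilevel variational inequality; Tseng method; projection and contraction method; extrapolation; oracle complexity

**MSC:** 47H05; 47J25; 65K15; 65B05; 90C60

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $\mathcal F:\mathcal H\to\mathcal H$. The variational inequality problem on a nonempty closed convex set $\mathcal K$ asks for $p^\star\in\mathcal K$ with $\langle \mathcal Fp^\star,y-p^\star\rangle\ge0$ for every $y\in\mathcal K$. The monotone inclusion problem asks for a point of
$$S=(D+E)^{-1}(0),$$
where $D$ is monotone and Lipschitz and $E$ is maximal monotone. Placing the first problem over the second gives the bilevel problem
$$\text{find }p^\star\in S\ \text{ such that }\ \langle \mathcal Fp^\star,y-p^\star\rangle\ge0\quad\forall y\in S. \tag{1}$$
Its solution set is denoted by $\Omega$.

Two standard methods for the lower level are Tseng's splitting [2] and the projection and contraction method [3]. Ofem, Abuchu, Nabwey, Ugwunnadi and Narain [1] combined each of them with inertia and with Yamada's hybrid steepest descent step [4]. Their main results [1, Theorems 1 and 2] give strong convergence to the solution of (1) when $\mathcal F$ is strongly monotone and Lipschitz. These methods are necessarily slow: their errors are not summable unless $\mathcal Fp^\star=0$ (Remark 1).

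Several rates are known for related methods. Sabach and Shtern [5] and Boţ and Chenchene [6] obtained lower-level rates $O(1/k)$ for special cases of (1). Samadi and Yousefian [7] and Cortild, Marschner and Staudigl [8] bounded gap functions at both levels. Recent diagonal methods give last-iterate estimates [9–11], and Hölder error bounds give rates in norm for Halpern iterations [12]. The general estimates in these works are powers of $1/k$. Linear rates are available when a fixed small regularization parameter already gives the exact solution, as under weak sharpness of order one [7,13]. This exactness fails for simple quadratic problems.

We use a different property of (1), the analytic structure of its regularization path. The results are as follows.

1. Under the hypotheses on the problem made in [1], our methods converge strongly. They need neither the Lipschitz constants nor the modulus of strong monotonicity (Theorem 1(i)).
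2. If the path has a convergent Puiseux expansion, the same methods reach distance $\varepsilon$ from the solution in $O(\log^2(1/\varepsilon))$ steps (Theorem 1(ii)). They need no information about the expansion.
3. Such an expansion exists for finite-dimensional subanalytic problems and for two infinite-dimensional classes (Lemma 5). No sharpness, strict complementarity or Lipschitz error bound is required in the subanalytic case. There, $\mathcal F$ may also be merely monotone if $\Omega$ is nonempty and bounded.
4. The order $\log^2(1/\varepsilon)$ is optimal among dimension-free bounds for deterministic methods under the Puiseux condition (Theorem 2).

Extrapolating a path to its endpoint is an old idea. It was used for penalty trajectories by Fiacco and McCormick [14], and Bach [15] studies Richardson extrapolation for regularization and smoothing. Closest to our construction is the power series method of Morgan, Sommese and Wampler [16], which samples a homotopy path away from a singular endpoint and fits a fractional power series. Puiseux reparametrizations of central paths appear in [17]. Our rule for choosing the unknown exponent adapts Lepski's principle [18]. What we add is a global first-order method for (1), its complexity bound, and the matching lower bound.

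Two other kinds of fast convergence should be distinguished from ours. Davis, Drusvyatskiy and Jiang [19] obtained local, nearly linear convergence for smooth single-level minimization under fourth-order growth. Cutting-plane methods solve monotone variational inequalities at a linear rate in a fixed dimension [20], but both the rate and the work per step deteriorate with the dimension. To our knowledge, no splitting method was known to converge faster than every power of $1/k$ on all semialgebraic instances of (1) with strongly monotone $\mathcal F$.

Section 2 collects the tools. Section 3 presents the methods, their analysis and the lower bound. Section 4 gives applications, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

We write $J_{\lambda E}=(I+\lambda E)^{-1}$, and $P_V$ for the orthogonal projection onto a closed subspace $V$. An operator $\mathcal F$ is $\eta$-strongly monotone if $\langle \mathcal Fx-\mathcal Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$. "Analytic" means real analytic.

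**Lemma 1** ([21]). *Let $D,\mathcal F:\mathcal H\to\mathcal H$ be monotone and Lipschitz, and let $E$ be maximal monotone.*

(i) *$D+E$ is maximal monotone. Its graph is sequentially closed in the weak × strong topology, and its zero set is closed and convex.*

(ii) *A maximal monotone, strongly monotone operator has exactly one zero.*

(iii) *A point $p$ of a nonempty closed convex set $\mathcal K$ solves the variational inequality for $\mathcal F$ on $\mathcal K$ if and only if $\langle \mathcal Fy,y-p\rangle\ge0$ for all $y\in\mathcal K$. There is exactly one solution if $\mathcal F$ is strongly monotone.*

**Definition 1.** *Problem (1) is subanalytic if $\mathcal H$ is finite-dimensional and the graphs of $D$, $E$ and $\mathcal F$ are subanalytic sets.*

Subanalytic sets include all sets defined locally by finitely many analytic equations and inequalities. In particular, they include semialgebraic sets and graphs of analytic maps on $\mathbb R^n$. The class is closed under products and finite intersections, and a linear image of a bounded subanalytic set is subanalytic [22].

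**Lemma 2** (Puiseux lemma [22,23]). *Let $g:(0,a]\to\mathbb R^n$ be bounded, with graph subanalytic in $\mathbb R^{1+n}$. There is an integer $q\ge1$ such that $t\mapsto g(t^q)$ agrees, for small $t>0$, with a map analytic at $0$.*

**Lemma 3** (Kirszbraun–Valentine [24]; semialgebraic version [25]). *A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space. In finite dimensions, the extension can be chosen semialgebraic if the map is semialgebraic.*

## 3. Main Results

We work under the following conditions.

**Assumption 1.**

$(A_1)$ *$D:\mathcal H\to\mathcal H$ is monotone and $L_2$-Lipschitz, $E$ is maximal monotone, and $S\ne\emptyset$.*

$(A_2)$ *$\mathcal F:\mathcal H\to\mathcal H$ is monotone and $L_1$-Lipschitz.*

$(A_3)$ *Either* (a) *$\mathcal F$ is $\eta$-strongly monotone for some $\eta>0$, or* (b) *the problem is subanalytic and $\Omega$ is nonempty and bounded.*

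Case (a) is the setting of [1]. In case (b) we put $\eta=0$. For $\tau\in(0,1]$, let $x_\tau$ be the unique solution of
$$0\in Dx_\tau+Ex_\tau+\tau \mathcal Fx_\tau+\tau^2x_\tau. \tag{2}$$
We call $\tau\mapsto x_\tau$ the *regularization path*. The last term in (2) provides a known modulus of strong monotonicity.

**Definition 2.** *The problem satisfies* condition (P) *if there are an integer $q\ge1$, numbers $\tau_0\in(0,1]$ and $M>0$, and vectors $c_j\in\mathcal H$ with $\|c_j\|\le M$, such that*
$$x_\tau=\sum_{j=0}^\infty c_j\,(\tau/\tau_0)^{j/q},\qquad 0<\tau<\tau_0 .$$

Equivalently, for some $q$ the map $t\mapsto x_{t^q}$ extends analytically to $t=0$.

### 3.1. The Regularization Path

Case (a) of the next lemma is the classical Browder–Tikhonov argument.

**Lemma 4.** *Under Assumption 1, the path is bounded on $(0,1]$ and converges strongly, as $\tau\downarrow0$, to a point $p^\star\in\Omega$. If the problem is subanalytic, then* (P) *holds.*

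**Proof.** By strong monotonicity of the operator in (2), every $a\in(D+E)y$ satisfies
$$(\eta\tau+\tau^2)\|x_\tau-y\|^2\le\langle a+\tau \mathcal Fy+\tau^2y,\;y-x_\tau\rangle. \tag{3}$$

In case (a), let $p^\star$ be the solution of (1). Taking $y=p^\star$ and $a=0$ gives
$$\eta\|x_\tau-p^\star\|^2\le\langle \mathcal Fp^\star+\tau p^\star,p^\star-x_\tau\rangle .$$
Hence the path is bounded. By (2) and Lemma 1(i), its weak cluster points as $\tau\downarrow0$ lie in $S$. By (1), the right-hand side then has nonpositive upper limit, so $x_\tau\to p^\star$.

In case (b), suppose that $\|x_{\tau_n}\|\to\infty$. Then $\tau_n\to0$ by (3), and we may assume that $x_{\tau_n}/\|x_{\tau_n}\|$ tends to a unit vector $u$. The right-hand side of (3) is nonnegative. Dividing it by $\|x_{\tau_n}\|$ gives $\langle a,u\rangle\le0$ for every $a$ in the range of $D+E$. Taking $y\in S$ and $a=0$, and dividing by $\tau_n\|x_{\tau_n}\|$, gives $\langle \mathcal Fy,u\rangle\le0$.

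Let $p\in\Omega$ and $t\ge0$. The first inequality and maximality give $p+tu\in S$. The second inequality and Lemma 1(iii) give $p+tu\in\Omega$. This contradicts the boundedness of $\Omega$, so the path is bounded.

Now let the problem be subanalytic, in either case. The set of tuples $(\tau,x,a_1,a_2,a_3)$ with
$$0<\tau\le1,\quad a_1=Dx,\quad a_2\in Ex,\quad a_3=\mathcal Fx,\quad a_1+a_2+\tau a_3+\tau^2x=0$$
is subanalytic and bounded. It projects onto the graph of the path. Lemma 2 gives (P), and in particular a limit $p^\star$. This limit lies in $S$ by (2). By (3), $\langle \mathcal Fy,y-p^\star\rangle\ge0$ for all $y\in S$, so $p^\star\in\Omega$. □

From now on, $p^\star$ denotes this limit.

**Lemma 5.** *Under Assumption 1, condition* (P) *holds in each of the following cases.*

(i) *The problem is subanalytic.*

(ii) *$D$ and $\mathcal F$ are analytic near $p^\star$, $J_E$ is analytic near $p^\star-Dp^\star$, and the derivative of $x\mapsto x-J_E(x-Dx)$ at $p^\star$ has finite-dimensional kernel and closed range.*

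(iii) *$E=0$, $Dx=Kx-b$ for a bounded linear $K$ with closed range, and $\mathcal F$ is strongly monotone and analytic near $p^\star$.*

**Proof.** Part (i) is contained in Lemma 4.

(ii) We use a Lyapunov–Schmidt reduction. For $\tau>0$, inclusion (2) is equivalent to the vanishing of
$$\Theta(x,\tau)=x-J_E(x-Dx-\tau \mathcal Fx-\tau^2x),$$
which is analytic near $(p^\star,0)$. Let $\mathcal N$ and $\mathcal R$ be the kernel and range of $\partial_x\Theta(p^\star,0)$. By the analytic implicit function theorem, the solutions of $P_{\mathcal R}\Theta=0$ near $(p^\star,0)$ are
$$x=p^\star+\xi+\psi(\xi,\tau),\qquad \xi\in\mathcal N,$$
where $\psi$ is analytic with values in $\mathcal N^\perp$.

The equation $\|\Theta(p^\star+\xi+\psi(\xi,\tau),\tau)\|^2=0$ is analytic in the finite-dimensional variable $(\tau,\xi)$. Restrict $\xi$ to a small closed ball and $\tau$ to a small interval $(0,a]$. Since $x_\tau$ is unique and tends to $p^\star$, the solution set is the graph of $\tau\mapsto P_{\mathcal N}(x_\tau-p^\star)$. Apply Lemma 2 to this map and substitute the result into $\psi$.

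(iii) Since $K+K^*$ is positive semidefinite, $\mathcal N:=\ker K=\ker K^*$. Hence $K$ maps $\mathcal N^\perp$ isomorphically onto itself. Also $S=p^\star+\mathcal N$ and $P_{\mathcal N}\mathcal Fp^\star=0$. For $\tau>0$, equation (2) is equivalent to
$$K(x-p^\star)+(P_{\mathcal N}+\tau P_{\mathcal N^\perp})(\mathcal Fx+\tau x)=0 .$$
This equation holds at $(p^\star,0)$, where its derivative in $x$ is $K+P_{\mathcal N}\mathcal F'(p^\star)$. That operator is block triangular. Its diagonal blocks are invertible, the one on $\mathcal N$ by strong monotonicity. The analytic implicit function theorem gives (P) with $q=1$. □

### 3.2. The Methods and Their Convergence

Fix a starting point $p_0$. Put $L=1+L_1+L_2$, and let $R\ge\sup_{0<\tau\le1}\|x_\tau-p_0\|$. These two numbers are used only in the analysis. The first algorithm computes one point of the path.

---
**Algorithm 1.** The splitting procedure $\operatorname{Solve}(\tau,\delta)$, for $\tau,\delta\in(0,1]$.

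**Initialization:** Put $B=D+\tau \mathcal F+\tau^2I$, $w=p_0$ and $\lambda=1$.

**Step 1:** Compute $v=J_{\lambda E}(w-\lambda Bw)$ and $r=w-v-\lambda(Bw-Bv)$.

**Step 2:** If $\|r\|\le\lambda\tau^2\delta$, return $v$.

**Step 3:** If $\lambda\|Bw-Bv\|>\frac12\|w-v\|$, halve $\lambda$. Otherwise replace $w$ by $w-\gamma r$, where
$$\gamma=1\ \text{ (Tseng)}\qquad\text{or}\qquad \gamma=\frac{\langle w-v,r\rangle}{\|r\|^2}\ \text{ (projection and contraction)}.$$
Go to Step 1.

---

One pass through this loop is an *elementary step*. It uses one resolvent of $E$ and two evaluations each of $D$ and $\mathcal F$.

**Lemma 6.** *Under Assumption 1, and with either choice of $\gamma$, Algorithm 1 returns $v$ with $\|v-x_\tau\|\le\delta$. It takes at most $C_1\tau^{-2}\log(2/(\tau\delta))$ elementary steps, where $C_1$ depends only on $L$ and $R$.*

**Proof.** Since $r/\lambda\in(B+E)v$,
$$\langle r,v-x_\tau\rangle\ge\lambda\tau^2\|v-x_\tau\|^2. \tag{4}$$
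Together with Step 2, this gives the stated accuracy. Since $B$ is $L$-Lipschitz, we always have $\lambda\ge1/(4L)$, and there are at most $\log_2(4L)$ halvings.

Consider a pass that updates $w$. Then $\|w-v-r\|\le\frac12\|w-v\|$, so
$$2\langle r,w-v\rangle-\|r\|^2=\|w-v\|^2-\|w-v-r\|^2\ge\tfrac34\|w-v\|^2 .$$
Thus both choices satisfy $\gamma\ge\frac12$. Both also satisfy
$$2\gamma\langle r,w-v\rangle-\gamma^2\|r\|^2\ge\tfrac34\|w-v\|^2,$$
because the second choice maximizes the left-hand side. Using (4), we get
$$\begin{aligned}\|w-\gamma r-x_\tau\|^2&\le\|w-x_\tau\|^2-\frac{\tau^2}{4L}\|v-x_\tau\|^2-\frac34\|w-v\|^2\\&\le\Big(1-\frac{\tau^2}{8L}\Big)\|w-x_\tau\|^2 .\end{aligned}$$
The first line also gives $\|r\|\le\frac32\|w-v\|\le2\|w-x_\tau\|$. Since the test in Step 2 failed, $\|w-x_\tau\|>\tau^2\delta/(8L)$. Hence there are at most $1+16L\tau^{-2}\log^+\!\big(8LR/(\tau^2\delta)\big)$ updates. □

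The second algorithm combines $m$ points of the path. For fixed $Q$, its regularization parameters stay above $8^{-Q}$. The subproblems therefore do not become ill-conditioned as the accuracy increases.

---
**Algorithm 2.** The extrapolated point $X(Q,m)$, for integers $Q,m\ge1$.

**Step 1:** For $i=1,\dots,m$, put $t_i=\dfrac{m+i}{8m}$ and compute $v_i=\operatorname{Solve}(t_i^Q,16^{-m})$.

**Step 2:** Return
$$X(Q,m)=\sum_{i=1}^m\omega_iv_i,\qquad \omega_i=\prod_{\substack{1\le l\le m\\ l\ne i}}\frac{m+l}{l-i}.$$

---

Under (P), call $Q$ *admissible* if $q$ divides $Q$ and $(3/4)^Q\le\tau_0$. Admissible integers exist, and every positive multiple of an admissible integer is admissible.

**Lemma 7.** *Under Assumption 1, Algorithm 2 takes at most $C_2\,Q\,64^Qm^2$ elementary steps, where $C_2$ depends only on $L$ and $R$. If* (P) *holds and $Q$ is admissible, then*
$$\|X(Q,m)-p^\star\|\le(M+1)2^{-m}. \tag{5}$$

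**Proof.** The step count follows from Lemma 6, because $1/8<t_i\le1/4$.

The numbers $\omega_i=\prod_{l\ne i}t_l/(t_l-t_i)$ are the Lagrange weights for evaluation at $0$. They satisfy
$$\sum_i|\omega_i|\le\frac{(2m)!}{(m+1)!}\sum_{i=1}^m\frac1{(i-1)!\,(m-i)!}=2^{m-1}\binom{2m}{m-1}\le8^m .$$
Replacing each $v_i$ by $x_{t_i^Q}$ therefore changes $X(Q,m)$ by at most $2^{-m}$.

Put $b=\tau_0^{1/Q}\ge3/4$. Since $q$ divides $Q$, condition (P) gives
$$x_{t^Q}=\sum_{j\ge0}c_j'(t/b)^j\quad(0<t<b),\qquad c_0'=p^\star,\quad\|c_j'\|\le M.$$
Let $u_i=t_i/b\le1/3$. Interpolation is exact in degree less than $m$, so $\sum_i\omega_i=1$ and $\sum_i\omega_iu_i^j=0$ for $1\le j<m$. For $j\ge m$, the divided difference formula for the interpolation error gives
$$\Big|\sum_i\omega_iu_i^j\Big|=u_1\cdots u_m\,H_{j-m}(u_1,\dots,u_m),$$
where $H_l$ is the sum of all monomials of degree $l$. Since $\sum_{l\ge0}H_l=\prod_i(1-u_i)^{-1}$,
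$$\Big\|\sum_i\omega_ix_{t_i^Q}-p^\star\Big\|\le M\prod_{i=1}^m\frac{u_i}{1-u_i}\le M2^{-m}.\qquad\square$$

An admissible $Q$ is usually unknown, and (P) may fail. The third algorithm handles both difficulties. It compares each exponent with its multiples and with an unextrapolated point of the path.

---
**Algorithm 3.** The self-adaptive extrapolated splitting method.

**Initialization:** Put $\hat p_0=p_0$ and $n=1$.

**Step 1:** Compute $y_n=\operatorname{Solve}(2^{-n/2},2^{-n})$.

**Step 2:** For each integer $1\le Q\le n/4$, put $m_Q=2^{n-4Q}$ and compute $X_Q=X(Q,m_Q)$.

**Step 3:** Accept $Q$ if $\|X_Q-y_n\|\le1/n$ and
$$\|X_Q-X_{Q'}\|\le n\,2^{-m_{Q'}}\quad\text{for every positive multiple }Q'\le n/4\text{ of }Q.$$

**Step 4:** Put $\hat p_n=X_Q$ for the least accepted $Q$, or $\hat p_n=y_n$ if none is accepted. This completes round $n$. Increase $n$ by one and go to Step 1.

---

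Let $p_k$ be the latest output $\hat p_n$ available after $k$ elementary steps in total. Thus $k$ counts the steps of all inner loops.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\{p_k\}$ be generated by Algorithm 3 with either choice of $\gamma$.*

(i) *The sequence $\{p_k\}$ converges strongly to $p^\star\in\Omega$.*

(ii) *If* (P) *holds, in particular in each case of Lemma 5, then*
$$\|p_k-p^\star\|\le Ce^{-c\sqrt k}\qquad\forall k\ge0, \tag{6}$$
*where $C,c>0$ depend only on $L,R,q,\tau_0$ and $M$.*

**Proof.** We establish three claims.

**Claim 1:** *$p_k\to p^\star$.* Each round ends after finitely many steps, by Lemma 6. Steps 1, 3 and 4 give
$$\|\hat p_n-x_{2^{-n/2}}\|\le1/n+2^{-n}.$$
The claim follows from Lemma 4. The same estimate gives $\|\hat p_n-p^\star\|\le2R+2$ for all $n$.

**Claim 2:** *Under* (P), *$\|\hat p_n-p^\star\|\le C\exp(-c'2^n)$ for all $n$, with $C,c'>0$ depending only on $R,q,\tau_0,M$.*

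Let $Q_0$ be the least admissible integer. By (P), $\|x_\tau-p^\star\|\le2M(\tau/\tau_0)^{1/q}$ whenever $\tau\le2^{-q}\tau_0$. Thus $y_n\to p^\star$ geometrically. By (5), there is $n_0$, depending only on $q,\tau_0,M$, such that every round $n\ge n_0$ satisfies
$$n\ge4Q_0^2,\qquad n\ge2(M+1),\qquad\|X_{Q_0}-y_n\|\le1/n .$$
In such a round, every multiple $Q'\le n/4$ of $Q_0$ is admissible. Hence (5) gives
$$\|X_{Q_0}-X_{Q'}\|\le2(M+1)2^{-m_{Q'}}\le n2^{-m_{Q'}} .$$
So $Q_0$ is accepted, and the selected integer $Q$ is at most $Q_0$.

This $Q$ need not be admissible. However, $Q'=QQ_0$ is an admissible multiple of $Q$, and $Q'\le Q_0^2\le n/4$. Step 3 and (5) yield
$$\|\hat p_n-p^\star\|\le\|X_Q-X_{Q'}\|+\|X_{Q'}-p^\star\|\le(n+M+1)\,2^{-2^{\,n-4Q_0^2}} .$$
The bound $2R+2$ covers the rounds $n<n_0$.

**Claim 3:** *If exactly $n$ rounds are complete after $k$ elementary steps, then $k\le6C_34^n$, where $C_3$ depends only on $L$ and $R$.*

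By Lemmas 6 and 7, round $l$ takes at most
$$C_12^l\log(2^{1+3l/2})+C_24^l\sum_{Q\ge1}Q4^{-Q}\le C_34^l$$
steps. Summing over $l\le n+1$ proves the claim.

Claims 2 and 3 give (6). □

**Remark 1.** The methods of [1] cannot satisfy (6) when $\mathcal Fp^\star\ne0$. Their iterates have the form $p_{k+1}=z_k-\alpha_k\varrho \mathcal Fz_k$, with $\varrho>0$ and $\sum\alpha_k=\infty$. They also satisfy $\|z_k-p^\star\|\le\|p_k-p^\star\|+o(\alpha_k)$; see the proofs of Lemmas 10 and 14 there. Consequently,
$$\|p_{k+1}-p^\star\|+\|p_k-p^\star\|\ge\big(\varrho\|\mathcal Fp^\star\|-o(1)\big)\alpha_k ,$$
and so $\sum_k\|p_k-p^\star\|=\infty$ for those methods.

**Remark 2.** Unlike the methods of [1], Algorithm 3 has nested loops. Its constants have not been optimized, and they are very poor when $q$ is large or $\tau_0$ is small. Extrapolation also needs accurate subproblems: error $\varepsilon$ in (5) uses inner accuracy of order $\varepsilon^4$. We make no claim about performance in fixed-precision arithmetic.

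### 3.3. Optimality of the Rate

We now show that $\sqrt k$ in (6) cannot be replaced by a larger order. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [26]. The oracle hides a polynomial curve, and a query near the parameter $s$ reveals only a fraction $O(s+1/k)$ of what remains hidden there. The next lemma bounds what such queries reveal at $s=0$.

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$. Write $|f|$ and $|f|_1$ for the Euclidean and $\ell_1$ norms of the coefficients of $f$. Then $|fg|\le|f|_1|g|$, and $|f(s)|\le|f|_1$ for $s\in[0,1]$.

**Lemma 8.** *Let $k\ge1$, $d=\lfloor4\sqrt k\rfloor$, $s_1,\dots,s_k\in[0,1]$ and $w_i,\beta_i\ge0$. Put*
$$G_i(f)=|f|^2+\sum_{l\le i}w_lf(s_l)^2 .$$
*Suppose that, for $1\le i\le k$ and all $f\in\mathcal P_d$,*
$$w_if(s_i)^2\le\beta_iG_{i-1}(f),\qquad\log(1+\beta_i)\le18s_i+1/k. \tag{7}$$
*Then some nonzero $f\in\mathcal P_d$ satisfies $f(0)^2\ge e^{-132\sqrt k}\,G_k(f)$.*

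**Proof.** Let $J\ge0$ be the least integer with $4^J\ge k$, so that $2^J<2\sqrt k$. For $0\le j\le J$, define
$$W_j(f)=|f|^2+\sum_{l:\ s_l>4^{-j}}w_lf(s_l)^2 .$$

Let $g\ne0$ be a polynomial, and let $r\ge0$ be an integer with $\deg g+r\le d$. We first show that some nonzero $p\in\mathcal P_r$ satisfies
$$G_k(gp)\le2^r\exp\Big(\frac{19\cdot4^{J-j}}{r+1}\Big)W_j(g)\,|p|^2. \tag{8}$$
Consider the positive definite quadratic forms on $\mathcal P_r$ given by
$$\widetilde G_i(p)=2^rW_j(g)|p|^2+\sum_{l\le i:\ s_l\le4^{-j}}w_l\,g(s_l)^2p(s_l)^2 .$$
Since $W_j(gp)\le|p|_1^2W_j(g)\le2^r|p|^2W_j(g)$, we have $G_i(gp)\le\widetilde G_i(p)$.

If $s_i>4^{-j}$, then $\widetilde G_i=\widetilde G_{i-1}$. Otherwise $\widetilde G_i-\widetilde G_{i-1}$ is the square of a linear functional, and by (7) it is at most $\beta_i\widetilde G_{i-1}$. In that case $\det\widetilde G_i\le(1+\beta_i)\det\widetilde G_{i-1}$. Therefore
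$$\det\widetilde G_k\le e^{18k4^{-j}+1}\det\widetilde G_0\le e^{19\cdot4^{J-j}}\big(2^rW_j(g)\big)^{r+1}.$$
An eigenvector for the least eigenvalue of $\widetilde G_k$ satisfies (8).

We now construct polynomials $g_0=1,g_1,\dots,g_J$, with $\deg g_{j+1}\le\deg g_j+r_j$ and $r_j=2^{J-j}$. All of them lie in $\mathcal P_d$, because $\sum_{j<J}r_j<4\sqrt k$. Note that $W_0(g_0)=1$.

Given $g_j$ with $j<J$, apply (8) with $g=g_j$ and $r=r_j$. Rescale the resulting polynomial to
$$p(s)=\prod_z\frac{s-z}{1+|z|},$$
where $z$ runs over its complex roots with multiplicity. Then $|p|\le|p|_1\le1$, and so $G_k(g_jp)\le e^{20r_j}W_j(g_j)$.

Put $a=4^{-j-1}$. In this product, replace every root with $|z|<a$ by $a$, and call the resulting real polynomial $\tilde p$. Comparing the factors gives
$$|\tilde p|_1\le1,\qquad|\tilde p(s)|\le|p(s)|\ \ (s\ge a),\qquad|\tilde p(0)|\ge(a/2)^{r_j}.$$
Thus $g_{j+1}=g_j\tilde p$ satisfies
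$$W_{j+1}(g_{j+1})\le|g_j|^2+G_k(g_jp)\le e^{21r_j}W_j(g_j),\qquad|g_{j+1}(0)|\ge2^{-(2j+3)r_j}|g_j(0)| .$$

Take $f=g_J$. Inequality (8) with $j=J$ and $r=0$ gives
$$G_k(f)\le e^{19}W_J(f)\le e^{19+84\sqrt k}.$$
Since $\sum_{j\ge0}(2j+3)2^{-j}=10$, we also have $f(0)^2\ge2^{-40\sqrt k}\ge e^{-28\sqrt k}$. The two estimates prove the lemma. □

A *deterministic method with $k$ evaluations* chooses $k$ points at which to evaluate $D$ and then returns a point. Each choice may depend arbitrarily on the earlier answers. The method has full knowledge of $E$ and $\mathcal F$.

**Theorem 2.** *Let $k\ge1$, and let $\mathcal H=\mathbb R\oplus\mathcal H_1$ have dimension at least $9k$, possibly infinite. Let $E=0$, $\mathcal F(t,\zeta)=(t-1,\zeta)$ and $p_0=0$. For every deterministic method with $k$ evaluations there is a monotone $2$-Lipschitz operator $D$ such that:*

(i) *Assumption 1 holds with $\eta=L_1=1$, one may take $R=2$, and* (P) *holds with $q=1$, $\tau_0=1/4$ and $M=1$;*

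(ii) *the returned point is at distance at least $e^{-70\sqrt k}$ from $p^\star$.*

*If $\mathcal H$ is finite-dimensional, $D$ can be chosen semialgebraic.*

**Proof.** The function $t(\tau)=\tau/(1+\tau+\tau^2)$ maps $[0,1/2]$ onto $[0,2/7]$, and its derivative there is at least $12/49$. Hence the formula
$$\chi(t(\tau))=1+\tau+\tau^2$$
defines a $9$-Lipschitz function $\chi:[0,1/4]\to[1,2]$ with $\chi(0)=1$.

Put $d=\lfloor4\sqrt k\rfloor$, $\rho=1/(52k)$ and $\varphi(t)=(1,t,\dots,t^d)^\top$. We use a curve
$$\xi(t)=\rho\sum_{j=0}^dt^je_j,\qquad t\in[0,1/4],$$
where the orthonormal vectors $e_j\in\mathcal H_1$ will be rotated during the construction. We have $\|\xi(t)\|\le2\rho$, the curve $\xi$ is $2\rho$-Lipschitz, and $\chi\xi$ is $22\rho$-Lipschitz.

The $l$th query $(t_l,\zeta_l)$ will receive the answer $(t_l,\zeta_l-z_l)$, for a suitable $z_l\in\mathcal H_1$. After $i$ queries, let
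$$\Gamma_i=\{(t_l,\zeta_l,z_l):l\le i\}\cup\{(t,\xi(t),\chi(t)\xi(t)):t\in[0,1/4]\}.$$
We maintain a subspace $V\subset\mathcal H_1$ of dimension at most $2i$ that contains all $\zeta_l,z_l$ with $l\le i$. We also maintain a positive definite matrix $G_i$. With $h=(I-P_V)\xi$ and $\kappa_i=\frac12+\frac i{2k}$, we require
$$\langle h(t),h(t')\rangle=\rho^2\varphi(t)^\top G_i^{-1}\varphi(t'), \tag{9}$$
$$\|z-z'\|^2\le\|\zeta-\zeta'\|^2+\kappa_i|t-t'|^2\qquad\forall\,(t,\zeta,z),(t',\zeta',z')\in\Gamma_i. \tag{10}$$
For $i=0$, both hold with $V=\{0\}$ and $G_0=I$.

**Claim 1:** *The $i$th query can be answered so that (9) and (10) are preserved.*

Apply to the curve an orthogonal map of $\mathcal H_1$ that fixes $V$ pointwise and makes every $h(t)$ orthogonal to $\zeta_i$. This is possible because $\dim\mathcal H_1\ge2k+d+2$, and it preserves (9) and (10). Then enlarge $V$ by $\zeta_i$, which leaves $h$ unchanged.

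Let $s_i$ be the point of $[0,1/4]$ nearest to $t_i$. Define
$$1+\beta_i=\chi(s_i)^2(1+1/k),\qquad\theta=\frac{\beta_i}{1+\beta_i},\qquad u=\frac{h(s_i)}{\|h(s_i)\|}.$$
Here $h(s_i)\ne0$ by (9). Choose a unit vector $u'$ orthogonal to $V$ and to the curve, and put
$$e=\sqrt\theta\,u+\sqrt{1-\theta}\,u',\qquad V^+=V\oplus\mathbb Re .$$
Passing from $V$ to $V^+$ subtracts $\theta\langle h(t),u\rangle\langle h(t'),u\rangle$ from the left-hand side of (9). By the Sherman–Morrison formula, (9) holds for $V^+$ with
$$G_i=G_{i-1}+w_i\varphi(s_i)\varphi(s_i)^\top,\qquad w_i=\frac{\beta_i}{\varphi(s_i)^\top G_{i-1}^{-1}\varphi(s_i)}. \tag{11}$$

Let $z_i$ minimize over $V^+$ the strongly convex function
$$\Phi(y)=\max_{(t,\zeta,z)\in\Gamma_{i-1}}\big(\|y-z\|^2-\|\zeta_i-\zeta\|^2-\kappa_i|t_i-t|^2\big).$$
To preserve (10), it suffices to prove $\Phi(z_i)\le0$. We adapt the usual minimax proof of Kirszbraun's theorem.

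The set $\Gamma_{i-1}$ is compact. The optimality condition therefore gives a finitely supported probability measure on the maximizing triples such that $z_i=P_{V^+}\mathbb Ez$. Put
$$\sigma^2=\mathbb E|t-t_i|^2,\qquad b=\|(I-P_V)\mathbb E\zeta\| .$$
Write $\operatorname{Var}z=\mathbb E\|z-\mathbb Ez\|^2$. Averaging (10) over two independent triples gives $\operatorname{Var}z\le\operatorname{Var}\zeta+\kappa_{i-1}\sigma^2$. Since $\zeta_i\in V$,
$$\begin{aligned}\Phi(z_i)&=\operatorname{Var}z+\|(I-P_{V^+})\mathbb Ez\|^2-\operatorname{Var}\zeta-\|\zeta_i-\mathbb E\zeta\|^2-\kappa_i\sigma^2\\&\le\|(I-P_{V^+})\mathbb Ez\|^2-b^2-\frac{\sigma^2}{2k}.\end{aligned} \tag{12}$$

Let $a$ be $\|h(s_i)\|$ times the mass carried by the curve triples. The other triples have $\zeta,z\in V$. On the curve, $|t-s_i|\le|t-t_i|$. The Lipschitz bounds for $\xi$ and $\chi\xi$ thus give
$$\|(I-P_V)\mathbb E\zeta-au\|\le2\rho\sigma,\qquad\|(I-P_V)\mathbb Ez-\chi(s_i)au\|\le22\rho\sigma .$$
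In particular, $a\le b+2\rho\sigma$. Moreover,
$$\chi(s_i)\|(I-P_{V^+})u\|=\chi(s_i)\sqrt{1-\theta}=\sqrt{k/(k+1)}.$$
By these estimates and the Cauchy–Schwarz inequality,
$$\begin{aligned}\|(I-P_{V^+})\mathbb Ez\|^2&\le\Big(\sqrt{\tfrac k{k+1}}\,b+26\rho\sigma\Big)^2\\&\le\Big(\frac k{k+1}+2k(26\rho)^2\Big)\Big(b^2+\frac{\sigma^2}{2k}\Big)\le b^2+\frac{\sigma^2}{2k}.\end{aligned}$$
The last step uses $2k(26\rho)^2=1/(2k)\le1/(k+1)$. By (12), $\Phi(z_i)\le0$. Replacing $V$ by $V^+$ proves the claim.

**Claim 2:** *The returned point $(\bar t,\bar\zeta)$ can be kept at distance at least $e^{-70\sqrt k}$ from $(0,\xi(0))$.*

Rotate the curve once more, fixing $V$, so that $h$ is orthogonal to $\bar\zeta$. The distance is then at least $\|h(0)\|$.

Identify polynomials with their coefficient vectors. The quadratic forms of the matrices (11) satisfy (7), by the Cauchy–Schwarz inequality and the bound $\chi(s_i)\le1+9s_i$. For the polynomial $f$ of Lemma 8, equation (9) gives
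$$\|h(0)\|=\rho\big(\varphi(0)^\top G_k^{-1}\varphi(0)\big)^{1/2}\ge\frac{\rho\,|f(0)|}{\sqrt{G_k(f)}}\ge\frac{e^{-66\sqrt k}}{52k}\ge e^{-70\sqrt k}.$$

**Claim 3:** *The answers come from an operator $D$ that satisfies* (i) *and has $p^\star=(0,\xi(0))$.*

Since $\kappa_k=1$, inequality (10) says that $\Gamma_k$ is the graph of a nonexpansive map $(t,\zeta)\mapsto z$. Extend it by Lemma 3 to $T:\mathcal H\to\mathcal H_1$, and put
$$D(t,\zeta)=(t,\zeta-T(t,\zeta)).$$
In finite dimensions $\Gamma_k$ is semialgebraic, so $T$ and $D$ can be chosen semialgebraic. The operator $D$ is the identity minus a nonexpansive map, hence monotone and $2$-Lipschitz. It reproduces all answers and vanishes at $(0,\xi(0))$.

Substitution in (2) shows that
$$x_\tau=\big(t(\tau),\xi(t(\tau))\big),\qquad0<\tau\le1/4 .$$
Thus $p^\star=(0,\xi(0))$ by Lemma 4. For complex $\tau$ with $|\tau|\le1/4$, we have $|t(\tau)|\le4/11$. The displayed expression is therefore holomorphic there, with norm at most $1$. Cauchy's estimates give (P) with the stated constants. Finally, (3) with $y=p^\star$ and $a=0$ gives $\|x_\tau\|\le1+3\rho\le2$ on $(0,1]$. □

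Consider the class of problems with the constants of Theorem 2, with no restriction on the dimension. By Theorems 1 and 2, its deterministic evaluation complexity is $\Theta(\log^2(1/\varepsilon))$. We do not claim optimality in a fixed dimension.

## 4. Applications

### 4.1. Application to the Bilevel Variational Inequality Problem

Let $E$ be the normal cone operator of a nonempty closed convex set $\mathcal K$. Then $J_{\lambda E}$ is the projection onto $\mathcal K$, and $S$ is the solution set of the variational inequality for $D$ on $\mathcal K$.

**Corollary 1.** *Let $\mathcal K\subset\mathbb R^n$ be nonempty, closed, convex and semialgebraic. Let $D$ and $\mathcal F$ be monotone and Lipschitz on $\mathbb R^n$, each semialgebraic or analytic. If $\Omega$ is nonempty and bounded, Algorithm 3 converges to a point of $\Omega$ at the rate (6).*

**Proof.** The graph of the normal cone operator is semialgebraic by the Tarski–Seidenberg theorem. Apply Lemma 5(i) and Theorem 1. □

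The condition on $\Omega$ holds whenever $S\ne\emptyset$ and either $\mathcal F$ is strongly monotone or $\mathcal K$ is bounded.

### 4.2. Application to the Convex Minimization Problem

Consider the problem of minimizing $f$ over $\operatorname{argmin}(h+g)$.

**Corollary 2.** *Let $f,h:\mathbb R^n\to\mathbb R$ be convex with Lipschitz gradients, each semialgebraic or analytic. Let $g$ be proper, lower semicontinuous, convex and semialgebraic. If the set of bilevel minimizers is nonempty and bounded, Algorithm 3 with $\mathcal F=\nabla f$, $D=\nabla h$ and $E=\partial g$ converges to one of them at the rate (6).*

**Proof.** The three graphs are subanalytic, and $\Omega$ is the set of bilevel minimizers. Apply Lemma 5(i) and Theorem 1. □

Taking $f=\frac12\|\cdot\|^2$ gives the rate (6) for every solvable single-level problem $\min(h+g)$ of this type, whatever its order of growth near the minimizers.

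### 4.3. Application to the Image Restoration Problem

The restoration model considered in [1] is
$$\min_p\ \tfrac12\|Kp-z\|_2^2+\mu\|p\|_1,$$
where $K$ is a matrix, $z$ is the observed image and $\mu>0$. Its data are semialgebraic, and its set of minimizers is nonempty and compact. Corollary 2 therefore applies for every $K$ and $z$, and for every selection criterion $f$ allowed there. No rank condition on $K$ is needed.

## 5. Examples

The following examples show the scope of condition (P). They are analytical; no numerical experiments are reported.

**Example 1.** Let $\mathcal H=\mathbb R^2$ and $E=0$. For an integer $n\ge1$, let
$$D(t,\zeta)=\Big(\frac{t^{2n+1}}{1+t^{2n}},\,0\Big),\qquad \mathcal F(t,\zeta)=(t+\zeta-1,\ \zeta-t).$$
Then $S=\{0\}\times\mathbb R$, $p^\star=0$ and $\mathcal Fp^\star\ne0$. The lower level has no Lipschitz error bound, and (2) gives $\|x_\tau\|\sim\sqrt2\,\tau^{1/(2n+1)}$. Following the path to accuracy $\varepsilon$ thus requires $\tau$ of order $\varepsilon^{2n+1}$. The data are semialgebraic, so Algorithm 3 needs only $O(\log^2(1/\varepsilon))$ steps for each fixed $n$.

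**Example 2.** Let $\mathcal H=H^1((0,1);\mathbb R^2)$, $E=0$ and $\mathcal Fu=u-u_0$ for a given $u_0\in\mathcal H$. Let $D$ be the gradient of the convex functional
$$\int_0^1\Big(\tfrac12|u'|^2+\tfrac12(u_1-u_2)^2+\cos(u_1-u_2)\Big)\,ds .$$
The set $S$ consists of the constant functions with $u_1=u_2$, and the functional has only fourth-order growth in the constant direction $(1,-1)$. The operator $D$ is Lipschitz and analytic, and its derivative is the identity plus a compact operator. Lemma 5(ii) applies, so (6) holds.

**Example 3.** Let $\mathcal H=\ell_2$, $E=0$, $(Dx)_i=x_i/i$ and $(\mathcal Fx)_i=x_i-1/i$. Then $p^\star=0$ and
$$(x_\tau)_i=\frac{\tau}{1+i(\tau+\tau^2)}.$$
Each coordinate is $O(\tau)$, whereas $\|x_\tau\|$ has order $\sqrt\tau$. Under (P), the coordinate bounds would force $c_j=0$ for $j<q$, and hence $\|x_\tau\|=O(\tau)$. So (P) fails, and only Theorem 1(i) applies.

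## 6. Conclusions

Extrapolating the Tseng method or the projection and contraction method along the regularization path preserves the strong convergence established in [1], and it requires no constant of the problem. When the path has a convergent Puiseux expansion, the error becomes $O(e^{-c\sqrt k})$. This covers all finite-dimensional subanalytic problems with monotone Lipschitz $D$ and $\mathcal F$, maximal monotone $E$, and a nonempty bounded solution set. Under the Puiseux condition, the rate is optimal among dimension-free rates of deterministic methods. The best dependence of the constants on $q$ and $\tau_0$ is not determined here.
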